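# A Uniform Weyl Law and the Stability of Neural Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative perturbation of the Laplace–Beltrami operator mixes eigenfunctions within narrow spectral bands. The stability and the discriminability of manifold neural networks therefore depend on how many eigenvalues such a band contains. We determine this number under coarse geometric assumptions. On every closed $d$-dimensional manifold with Ricci curvature and volumes of unit balls bounded below, Weyl's law holds with the optimal remainder $O(\omega^{d-1})$ at all frequencies $\omega\ge1$. Per unit volume, the constant depends only on the dimension and the two lower bounds. No control of the diameter, the injectivity radius or the derivatives of the metric is needed. As consequences, we find the sharp threshold for frequency ratio threshold filters and prove a sharp mean-square stability bound for filters with discontinuous responses.

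**Index Terms:** Manifold neural networks, relative perturbations, Weyl's law, Ricci curvature

## 1. Introduction

Manifold neural networks (MNNs) model graph neural networks on large geometric graphs. Wang, Ruiz and Ribeiro [1, 2] study them under relative perturbations of the Laplace–Beltrami operator, seeking guarantees that do not deteriorate as the domain grows. Their frequency ratio threshold (FRT) filters respond almost identically to eigenvalues whose ratio is close to one, and they use Weyl's law to locate these eigenvalues. Behind the resulting trade-off between stability and discriminability lies a counting problem: how many eigenvalues belong to a band $(\lambda,(1+\gamma)\lambda]$?

The classical Weyl law answers this on one fixed manifold, above a frequency that depends on fine details of its metric. Such details are rarely known for a data manifold, and small deformations do not preserve them. We show that they are unnecessary. Let $N(\omega)$ count the eigenvalues up to $\omega^2$ on a manifold of volume $|\mathcal M|$. If the Ricci curvature is at least $-(d-1)$ and unit balls have volume at least $v$, then

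$$
\big|N(\omega)-c_d|\mathcal M|\,\omega^d\big|\le C(d,v)\,|\mathcal M|\,\omega^{d-1}\qquad\text{for all }\omega\ge1, \tag{1}
$$

where $c_d$ is the Weyl constant (Theorem 1). The exponent is optimal. The estimate counts the eigenvalues in every band down to the smallest possible relative width, $\gamma\approx\lambda^{-1/2}$ (Corollary 1). It also gives the mean-square stability of networks whose first layer contains ideal filters (Theorem 2).

On a fixed smooth manifold, the remainder in (1) is due to Levitan, Avakumović [3] and Hörmander [4]. It extends to coefficients whose first derivatives have a logarithmic modulus of continuity [5]. Our assumptions give no such regularity, since limits of the manifolds considered here can have dense sets of conical singularities. Under a lower Ricci bound, eigenvalues and their ratios are known up to constant factors [6, 7], which does not resolve narrow bands. The leading term of Weyl's law is known on limit spaces, without a rate [8, 9]. We are not aware of an earlier remainder with a power saving under the assumptions of (1).

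A basic obstacle, discussed in [10], is that the Laplacian of a distance function is controlled only as a measure, while spectral estimates require $L^2$ bounds. We overcome it by smoothing the distance and attenuating the waves that approach the cut locus. The smoothing adapts Colding's Green function distance [11], and the attenuation adapts Evans's adjoint method [12]. We also use Kohn's variational identity [13], Pleijel's contour argument [14], and the evolution of heat kernel entropy in the base point, as in Bamler [15]. The one deep geometric input is the estimate of singular sets in [16, 17]. Along the way, we improve by a power the bound of Bruè, Mondino and Semola [18] on the average volume of small balls.

Section 2 fixes definitions and Section 3 presents the results. Section 4 gives examples and Section 5 concludes. The two main propositions are proved in the appendices.

## 2. Preliminary definitions

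### 2.1. Manifolds and their spectra

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. The Laplace–Beltrami operator $\mathcal L=-\Delta$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $\phi_k$. With $\mathbb B^d$ the Euclidean unit ball, set

$$
N_x(\omega)=\sum_{\lambda_k\le\omega^2}\phi_k(x)^2,\qquad N(\omega)=\int_{\mathcal M}N_x(\omega)\,dx,\qquad c_d=\frac{|\mathbb B^d|}{(2\pi)^d}.
$$

Let $V(x,s)$ be the volume of the ball $B(x,s)$. Let $V_*(s)$ be the corresponding volume in the hyperbolic space of curvature $-1$.

**Assumption 1.** We have $\mathrm{Ric}\ge-(d-1)$, and $V(x,1)\ge v>0$ for all $x\in\mathcal M$.

Every closed manifold satisfies this assumption for some $v$ after a choice of the unit of length. Throughout, $c,C>0$ and all implied constants depend only on $d$ and $v$, unless a subscript indicates otherwise.

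**Definition 1 (Volume deficit).** The volume deficit at $x$ and its regularization are

$$
\mathcal V(x,s)=1-\frac{V(x,s)}{V_*(s)},\qquad \mathcal E(x,s)=s^2+\int_1^\infty\mathcal V(x,us)\,\frac{du}{u^4}.
$$

By the Bishop–Gromov inequality, $\mathcal V$ takes values in $[0,1)$ and is nondecreasing in $s$. Consequently,

$$
\mathcal V\le3\mathcal E,\qquad \mathcal E(x,s)\le\mathcal E(x,us)\le u^3\mathcal E(x,s)\quad(u\ge1). \tag{2}
$$

### 2.2. Manifold neural networks and relative perturbations

A filter with bounded response $h$ acts by $h(\mathcal L)f=\sum_kh(\lambda_k)\langle f,\phi_k\rangle\phi_k$. An MNN $\boldsymbol\Phi(\mathbf H,\mathcal L,f)$ consists of the layers

$$
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad l=1,\dots,L.
$$

As in [1], we take $F_0=F_L=1$ and $F_l=F$ otherwise.

**Definition 2 (Relative perturbations [1]).** A relative perturbation of size $\epsilon\le1/2$ is an operator $\mathcal L'=\mathcal L+\mathbf E\mathcal L$, with $\mathbf E$ symmetric and $\|\mathbf E\|\le\epsilon$.

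The operator $\mathcal L'$ is nonnegative and self-adjoint for the equivalent inner product $\langle(I+\mathbf E)^{-1}\cdot,\cdot\rangle$. This defines $h(\mathcal L')$.

## 3. Weyl's law and the stability of manifold neural networks

### 3.1. A uniform Weyl law

Two propositions lead to the main result. The first says that the error in the local Weyl law at a point is controlled, linearly, by the volumes of the balls centered there.

**Proposition 1 (Local Weyl law).** *Under Assumption 1, for every $x\in\mathcal M$ and $\omega\ge2$,*

$$
\big|N_x(\omega)-c_d\omega^d\big|\le C\omega^{d-1}\int_{1/\omega}^1\frac{\mathcal E(x,s)}{s^2}\log\frac es\,ds .
$$

Near an almost conical point, the deficit stays of order one over many scales. The second proposition says that it nevertheless decays faster than linearly on average.

**Proposition 2 (Average deficit).** *Under Assumption 1, for $0<s\le1$,*

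$$
\int_{\mathcal M}\mathcal E(x,s)\,dx\le C|\mathcal M|\,s^{3/2}.
$$

The uniform bound in [18] is of order $s$, which would leave a logarithmic loss in the next theorem. The propositions are proved in Appendices B and C.

**Theorem 1 (Uniform Weyl law).** *Under Assumption 1, inequality (1) holds.*

*Proof.* For $\omega\ge2$, integrate Proposition 1 over $x$ and apply Proposition 2. The remaining integral is at most $\int_0^1s^{-1/2}\log(e/s)\,ds<\infty$. For $1\le\omega\le2$, the heat kernel bound (G2) in Appendix A gives $N_x(\omega)\le C$. ∎

### 3.2. Spectral bands and FRT filters

**Corollary 1.** *Under Assumption 1, the following hold for $0<\gamma\le1$ and $\lambda\ge1$.*

1. *For every $k\ge0$, $\ \big|\sqrt{\lambda_k}-\big(k/(c_d|\mathcal M|)\big)^{1/d}\big|\le C$.*
2. *The number of eigenvalues in $(\lambda,(1+\gamma)\lambda]$ is*
$$c_d|\mathcal M|\lambda^{d/2}\big[(1+\gamma)^{d/2}-1+O(\lambda^{-1/2})\big].$$
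*It is comparable to $\gamma|\mathcal M|\lambda^{d/2}$ whenever $\gamma\ge C\lambda^{-1/2}$.*
3. *The multiplicity of $\lambda$ is at most $C|\mathcal M|\lambda^{(d-1)/2}$.*
4. *If $k\ge C|\mathcal M|\gamma^{-d}$, then $\lambda_{k+1}-\lambda_k\le\gamma\lambda_k$.*

*Proof.* Theorem 1 gives
$$c_d|\mathcal M|(\omega-C)_+^d\le N(\omega)\le c_d|\mathcal M|(\omega+C)^d\qquad(\omega\ge0).$$
Item 1 follows because $N(\sqrt{\lambda_k})>k$, while $N(\omega)\le k$ for $\omega<\sqrt{\lambda_k}$. Items 2 and 3 follow by subtracting these bounds at two frequencies. Under the hypothesis of item 4, item 1 makes $\gamma\sqrt{\lambda_k}$ large. The band in item 2 with $\lambda=\lambda_k$ is then nonempty. ∎

Thus all but the first $C|\mathcal M|\gamma^{-d}$ eigenvalues fall into a single group of the $\gamma$-separated spectrum of [1], on which a $\gamma$-FRT filter is nearly constant. The threshold stated in [1, Proposition 1] is $O(1/\gamma)$ when its constant is fixed. Section 4 shows that the correct order is $\gamma^{-d}$.

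### 3.3. Manifold neural network stability

A filter with a jump at an eigenvalue is unstable for the worst signal. Theorem 1 quantifies how few signals are affected.

**Assumption 2.** The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and all responses satisfy $|h|\le1$. The responses of the first layer are left-continuous and have total variation at most $B$. The remaining filters satisfy $\|h(\mathcal L')-h(\mathcal L)\|\le\kappa\epsilon$, where $L\kappa\epsilon\le1$.

**Theorem 2 (Stability without spectrum separation).** *Let $\omega\ge1$ and $f=N(\omega)^{-1/2}\sum_{\lambda_k\le\omega^2}\xi_k\phi_k$, where the random coefficients satisfy $\mathbb E\,\xi_j\xi_k=\delta_{jk}$. Let $\mathcal L'$ be a fixed relative perturbation of size $\epsilon$. Under Assumptions 1 and 2,*

$$
\Big(\mathbb E\|\boldsymbol\Phi(\mathbf H,\mathcal L,f)-\boldsymbol\Phi(\mathbf H,\mathcal L',f)\|^2\Big)^{1/2}\le CF^{L-1}\Big(B\sqrt{\epsilon+\omega^{-1}}+(L-1)\kappa\epsilon\Big).
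$$

*Proof.* First let $h=\mathbf 1_{[0,a^2]}$. Since $(\mathcal L'-\lambda_k)\phi_k=\lambda_k\mathbf E\phi_k$, the spectral theorem for $\mathcal L'$ gives, for $\lambda_k\le\omega^2$,

$$
\|(h(\mathcal L')-h(\mathcal L))\phi_k\|^2\le3\min\Big\{1,\frac{\epsilon^2\omega^2}{(\sqrt{\lambda_k}-a)^2}\Big\}.
$$

The factor 3 accounts for the change of inner product. By Theorem 1, an interval of length $1+\epsilon\omega$ contains at most $C|\mathcal M|(1+\epsilon\omega)\omega^{d-1}$ of the numbers $\sqrt{\lambda_k}\le\omega$. Also $N(\omega)\ge c|\mathcal M|\omega^d$ for $\omega\ge C$. Summing over consecutive intervals gives

$$
\mathbb E\|(h(\mathcal L')-h(\mathcal L))f\|^2\le C(\epsilon+\omega^{-1}).
$$

For $\omega\le C$ this bound is trivial. A first-layer response is a constant plus an integral of such indicators against a signed measure of total variation at most $B$. Minkowski's inequality therefore settles the first layer.

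Features of layer $l$ have norm at most $F^{l-1}\|f\|$. Write the largest root-mean-square error among them as $F^{l-1}e_l$. The triangle inequality gives $e_l\le(1+\kappa\epsilon)e_{l-1}+\kappa\epsilon$ for $l\ge2$, and iteration finishes the proof. ∎

The bound involves neither the size of the manifold nor the number of eigenvalue groups.

## 4. Examples

**Spheres.** On $\mathbb S^d$, the eigenvalue $j(j+d-1)$ has multiplicity of order $j^{d-1}$. Hence the remainder in (1) cannot be reduced. Consecutive distinct eigenvalues have relative gap of order $1/j$, at an index of order $j^d$. Items 2–4 of Corollary 1 are therefore of optimal order.

**Dilations.** Take $\mathbf E=\epsilon I$ and the single linear filter $h=\mathbf 1_{[0,\omega^2]}$. The mean-square error in Theorem 2 is $1-N(\omega/\sqrt{1+\epsilon})/N(\omega)$. By Theorem 1, this is at least $c\epsilon$ on every manifold satisfying Assumption 1, once $\epsilon\omega\ge C$. On a sphere with $\omega^2$ an eigenvalue, it is at least $c/\omega$ for every $\epsilon>0$. Both terms under the square root are necessary.

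**Thin tori and thin necks.** Flat tori of vanishing volume violate (1), since $N(1)\ge1$. Attaching many tiny spheres to a fixed manifold through much thinner necks makes $N(1)$ arbitrarily large while keeping volumes under control. Neither half of Assumption 1 can be dropped.

**Singular limits.** Eigenvalues and volumes converge along noncollapsed Gromov–Hausdorff convergent sequences with a lower Ricci bound [17]. Theorem 1 thus holds on every compact limit of manifolds satisfying Assumption 1. This includes the boundary of any convex body in $\mathbb R^{d+1}$.

## 5. Conclusions

Lower bounds on Ricci curvature and local volume suffice for Weyl's law with its optimal remainder. The population of narrow spectral bands, which governs the response of MNNs to relative perturbations, is thereby determined to leading order by dimension and volume. Our constants are not explicit, because the estimate of singular sets relies on compactness. We have not treated manifolds with boundary or finite sampled graphs.

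## Appendix A. Comparison estimates

Assumption 1 is in force from now on. Put $K=d-1$ and $r_0=1/(8d)$. For a fixed point $x$, write $r=\mathrm{dist}(x,\cdot)$ and $\mathcal E(s)=\mathcal E(x,s)$. Let $p_t$ be the kernel of $P_t=e^{t\Delta}$, and let $g_t(s)=(4\pi t)^{-d/2}e^{-s^2/4t}$. Unmarked integrals are over $\mathcal M$, and unmarked norms are in $L^2$. We use the following known facts.

**(G1)** In the sense of distributions, $\Delta r\le K\coth r$. For $s\le1$, $V(x,s)\asymp s^d$.

**(G2)** The function $p_t(x,\cdot)$ is at least the hyperbolic heat kernel evaluated at $r$ [19]. In particular, $p_t(x,\cdot)\ge ct^{-d/2}$ where $r\le4\sqrt t$, for $t\le1$. For such $t$, also $p_t(x,\cdot)\le Ct^{-d/2}e^{-r^2/5t}$ [20].

**(G3)** For smooth $f$, $|\nabla P_tf|\le e^{Kt}P_t|\nabla f|$ [21].

**(G4)** For all $\delta,s>0$, $\ |\{y:\mathcal V(y,s)>\delta\}|\le C_\delta\,s^2|\mathcal M|$.

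We recall how (G4) follows from [16, 17]. Call $B(y,s')$ $\eta$-symmetric if it is $\eta s'$-close, in the Gromov–Hausdorff sense, to the ball about a vertex of a metric cone $\mathbb R^{d-1}\times C(Z)$. By [16, Theorem 1.7], the points of a unit ball that have no $\eta$-symmetric ball of radius in $[s,1)$ occupy volume at most $C_\eta s^2$. Half-spaces do not occur as noncollapsed limits, and volume is continuous under such limits [17]. By compactness, an $\eta$-symmetric ball has almost Euclidean volume when $\eta$ is small. Apply this after enlarging the metric by a factor depending on $\delta$, so that the curvature bound is almost zero. Monotonicity of $\mathcal V$ and a covering by unit balls give (G4).

**Lemma 1.** *Let $s\le r_0$. If $|\varphi'(u)|\le s^{-1}e^{-u/s}$ and $\varphi(\infty)=0$, then*

$$
\Big|\int\varphi(r)-\int_{\mathbb R^d}\varphi(|y|)\,dy\Big|\le Cs^d\mathcal E(s). \tag{3}
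$$

*Moreover, for $t=s^2$,*

$$
\|p_t(x,\cdot)-g_t(r)\|_{L^1}\le C\mathcal E(s). \tag{4}
$$

*Proof.* By (2), both $V_*(u)-V(x,u)$ and $V_*(u)-|\mathbb B^d|u^d$ lie between $0$ and $Cu^de^{Ku}(1+u/s)^3\mathcal E(s)$. Integrating against $|\varphi'(u)|$ gives (3).

By (G1), $(\partial_t-\Delta)g_t(r)\le C(r^2/t)g_t(r)$. The right side has integral at most $C$, so Duhamel's formula gives $\int(g_t(r)-p_t)_+\le Ct$. Now use (3) in the identity
$$\|p_t-g_t(r)\|_{L^1}=2\int(g_t(r)-p_t)_++1-\int g_t(r).\qquad∎$$

## Appendix B. Proof of Proposition 1

For bounded $\omega$ the claim follows from (G2) and $\mathcal E(s)\ge s^2$. We therefore assume that $\omega$ is large.

### B.1. A smoothed distance

Let $G$ be the Green function of $\mathcal L+\omega^2$ with pole at $x$, and let $G_*(s)$ be its hyperbolic counterpart. The function $G_*$ is a bijection of $(0,\infty)$ with $G_*'<0$. Define $b$, $q$ and $n$ by

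$$
G=G_*(b),\qquad q=1-|\nabla b|^2,\qquad n=-\omega^2G_*/G_*'>0.
$$

Then $b$ is smooth away from $x$, and $b\le r$ by (G2). The equations for $G$ and $G_*$ give

$$
\Delta b=K\coth b\,|\nabla b|^2-n(b)q,\qquad n'=n^2+Kn\coth s-\omega^2. \tag{5}
$$

We have $n\le\omega$, since otherwise $n$ would blow up at a finite $s$. We also have $n'\ge0$. Indeed, $n''\le(2n+K\coth s)n'$, so one negative value of $n'$ would force $n$ to reach zero. Inserting these facts into (5) yields

$$
c\,\omega\min(1,\omega s)\le n(s)\le\omega,\qquad0\le n'(s)\le Kn(s)\coth s. \tag{6}
$$

**Lemma 2.** *We have $0\le q\le1$. There is $C_0\ge1$ such that, for $C_0/\omega\le\ell\le r_0$,*

$$
\omega\ell\int q\,e^{-b/\ell}+\int\big(e^{-b/\ell}-e^{-r/\ell}\big)\le C\ell^d\mathcal E(\ell),\qquad\int e^{-b/\ell}\le C\ell^d. \tag{7}
$$

*Proof.* Since $|G_*'|$ is decreasing, $|\nabla b|\le|\nabla G|/|G_*'(r)|$, and this ratio tends to 1 at the pole. If $q$ were negative somewhere, $|\nabla b|^2$ would attain a maximum $a>1$ away from $x$. At that point $\nabla^2b(\nabla b,\cdot)=0$, so
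$$|\nabla^2b|^2\ge(\Delta b)^2/K\ge Ka^2\coth^2b.$$
Bochner's formula and (5) then give

$$
0\ge Ka^2\coth^2b-Ka+Ka^2(1-\coth^2b)+n'a(a-1)\ge Ka(a-1),
$$

a contradiction.

Next set $S=V_*'$, $\varphi(s)=e^{-s/\ell}$ and $\psi(s)=\int_s^\infty\varphi S$. By (5), the field $(\psi/S)(b)\nabla b$ has divergence $-\varphi(b)(1-q)-(\psi n/S)(b)\,q$. Its flux out of $\{b<\rho\}$ is

$$
\frac{\psi(\rho)}{-S(\rho)G_*'(\rho)}\Big(1-\omega^2\int_{b<\rho}G\Big),
$$

which tends to $\psi(0)$ as $\rho\to0$. The divergence theorem gives

$$
\int q\,\Big(\frac{\psi n}S-\varphi\Big)(b)+\int\varphi(b)=\psi(0).
$$

We have $\psi(s)\ge e^{-1}\ell\varphi(s)S(s+\ell)$ and $S(s+\ell)\ge(1+\ell/s)S(s)$. By (6), $\psi n/S\ge c\omega\ell\varphi$, and $c\omega\ell\ge2$ if $C_0$ is large. Finally, $\psi(0)\le C\ell^d$ and $\psi(0)-\int\varphi(r)\le C\ell^d\mathcal E(\ell)$, as in Lemma 1. This proves (7). ∎

Taking $\ell=\max(s,C_0/\omega)$ shows that, for $1/\omega\le s\le r_0$,

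$$
\omega s\int_{b\le8s}q\le Cs^d\mathcal E(s),\qquad|\{b\le8s\}|\le Cs^d. \tag{8}
$$

Taking $\ell=C_0/\omega$ and using $b\le r$ gives

$$
\int|\varphi(b)-\varphi(r)|\le C\omega^{-d}\mathcal E(1/\omega)\quad\text{whenever }|\varphi'(s)|\le\omega e^{-\omega s}. \tag{9}
$$

### B.2. An amplitude that avoids the cut locus

Estimate (8) controls $q$ only in $L^1$. The next lemma upgrades it to $L^2$ after multiplication by an amplitude that is close to 1 on average.

**Lemma 3.** *Let $1/\omega\le s\le r_0$, $m=\omega/s$ and $\mu=s^d\mathcal E(s)$. There is a smooth $A:\mathcal M\to(0,1]$ such that*

$$
\int\big(m(1-A)+|\nabla A|^2\big)\le Cm\mu, \tag{10}
$$

$$
\int_{s/2\le b\le2s}\big(\omega^2qA+|\Delta A|+\omega|\nabla b\cdot\nabla A|\big)^2\le Cm^2\mu. \tag{11}
$$

*Proof.* **Step 1: a Bochner inequality.** Set

$$
Q=b^2q,\qquad H=\nabla^2(b^2/2)-I,\qquad k(b)=K(b\coth b-1),\qquad\Lambda(b)=\frac{d+k(b)+b\,n(b)}{b^2}.
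$$

By (5), $\operatorname{tr}H=k-\Lambda Q$. On $\Omega=\{s/8\le b\le8s\}$, (6) and (8) give

$$
\Lambda\asymp m,\qquad|b\Lambda'|\le Cm,\qquad|\Delta b|\le C\omega,\qquad\int_\Omega(mQ+b^2)\le C\mu.
$$

Note also that $s^{-2}\le m$ and $|k|+|bk'|\le Cb^2$. Bochner's formula for $b^2/2$ reads

$$
\tfrac12\Delta Q=-\operatorname{tr}H-|H|^2-b^2\mathrm{Ric}(\nabla b,\nabla b)-b\nabla b\cdot\nabla\operatorname{tr}H.
$$

Substituting the expression for $\operatorname{tr}H$, we obtain on $\Omega$

$$
2|H|^2+\Delta Q-2\Lambda b\nabla b\cdot\nabla Q\le C(mQ+b^2). \tag{12}
$$

**Step 2: the amplitude.** Let $\vartheta$ and $\eta$ be fixed smooth functions of $b/s$ with values in $[0,1]$. Choose $\vartheta$ supported in $\Omega$ and equal to 1 on $\{s/4\le b\le4s\}$. Choose $\eta$ supported in the latter set and equal to 1 on $\{s/2\le b\le2s\}$. Put

$$
X=2\vartheta\Lambda b\nabla b,\qquad W=2\vartheta\Lambda^2Q\ge0.
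$$

Then $|\operatorname{div}X+W|\le C_1m$ for a constant $C_1$, and $\int W\le Cm\mu$. With $m'=2C_1m$, let $A$ solve

$$
\Delta A+X\cdot\nabla A=WA-m'(1-A)\quad\text{on }\mathcal M. \tag{13}
$$

The maximum principle and the Fredholm alternative give a unique smooth solution, and $0<A\le1$. The function $Y=1-A$ satisfies $-\Delta Y-X\cdot\nabla Y+(W+m')Y=W$. Testing this equation with $1$ and with $Y$ gives

$$
\frac{m'}2\int Y\le\int W,\qquad\int|\nabla Y|^2\le\int W.
$$

This proves (10).

**Step 3: a weighted Hessian bound.** Multiply (12) by $\eta^2A$ and move the derivatives off $Q$. By (13), $|\Delta A+\operatorname{div}(AX)|\le Cm$. Therefore

$$
|\Delta(\eta^2A)+\operatorname{div}(\eta^2AX)|\le C\big(m+s^{-1}|\nabla A|\big)\mathbf 1_\Omega.
$$

Since $0\le Q\le Cs^2$ on $\Omega$, we have $s^{-1}Q|\nabla A|\le C(mQ+m^{-1}|\nabla A|^2)$. With (10), this gives the first of the estimates

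$$
\int\eta^2A|H|^2\le C\mu,\qquad\|\eta AW\|^2\le Cm^2\mu. \tag{14}
$$

The second follows from the first, because $W\le Cm(|H|+b^2)$.

**Step 4: second derivatives of $A$.** Let $a=\|\eta^2\Delta A\|$ and $a_0=m\mu^{1/2}$. By (10), $m\|Y\|$ and $m^{1/2}\|\nabla A\|$ are at most $Ca_0$, and hence so is $s^{-1}\|\nabla A\|$. Bochner's formula for $A$, integrated against $\eta^4$, gives

$$
\|\eta^2\nabla^2A\|\le C\big(a+s^{-1}\|\nabla A\|\big)\le C(a+a_0).
$$

Integration by parts also gives

$$
\int\eta^4\frac{|\nabla A|^4}{A^2}=\int\frac1A\operatorname{div}\big(\eta^4|\nabla A|^2\nabla A\big).
$$

Expanding the divergence and applying Cauchy–Schwarz, we find

$$
\big\|\eta^2|\nabla A|^2/A\big\|\le C(a+a_0). \tag{15}
$$

The field $Z=\eta^4X$ satisfies $|\nabla Z|\le Cm(1+\eta^4|H|)$, and

$$
-\int\Delta A\,(Z\cdot\nabla A)=\int\Big(\nabla Z(\nabla A,\nabla A)-\tfrac12|\nabla A|^2\operatorname{div}Z\Big).
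$$

By (14) and (15), the right side is at most

$$
Cm\|\nabla A\|^2+Cm\|\eta^2AH\|\,\big\|\eta^2|\nabla A|^2/A\big\|\le Ca_0(a+a_0).
$$

Testing (13) with $\eta^4\Delta A$ now yields $a^2\le Ca_0(a+a_0)$, so $a\le Ca_0$. Equation (13) then gives $\|\eta^2X\cdot\nabla A\|\le Ca_0$. Where $\eta=1$, we have $W\asymp\omega^2q$ and $\Lambda b\asymp\omega$. This proves (11). ∎

We now join the scales. Let $s_j=2^j/\omega$ for $0\le j\le J$, where $J$ is maximal with $s_J\le r_0$. Write $A_j,m_j,\mu_j$ for the objects of Lemma 3 at scale $s_j$. Fix a smooth nonincreasing $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. With $\chi_j=\chi(b/s_j)-\chi(b/s_{j-1})$, define

$$
\mathbf A=\chi(b/s_0)+\sum_{j=1}^J\chi_jA_j=\chi(b/s_J)-\sum_{j=1}^J\chi_j(1-A_j).
$$

The function $\mathbf A$ is smooth, takes values in $[0,1]$ and equals 1 near $x$. It is supported in the union of $\Omega_0=\{b\le2s_0\}$ and the shells $\Omega_j=\{s_j/2\le b\le2s_j\}$, $1\le j\le J$. For every $j$,

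$$
\int_{\Omega_j}\big(m_j(1-\mathbf A)+|\nabla\mathbf A|^2+\omega^2q+\omega b\big)\le Cm_j\mu_j, \tag{16}
$$

$$
\int_{\Omega_j}\big(\omega^2q\mathbf A+\omega b+|\Delta\mathbf A|+\omega|\nabla b\cdot\nabla\mathbf A|\big)^2\le Cm_j^2\mu_j. \tag{17}
$$

These follow from (2), (8) and Lemma 3. For $q\mathbf A$, use the first expression for $\mathbf A$, and use $q^2\le q$ on $\Omega_0$. For the other terms containing $\mathbf A$, use the second expression together with $|\nabla\chi_j|\le C/s_j$ and $|\Delta\chi_j|\le Cm_j$. The cutoff $\chi(b/s_J)$ contributes only on $\Omega_J$, where $\mathcal E(s_J)\ge c$.

### B.3. Comparison of resolvents

Put $\tau=\omega^{-2}$, $p=p_\tau(x,\cdot)$ and $g=g_\tau$. Let $\nu=\sum_k\phi_k(x)^2\delta_{\lambda_k}$, and let $\nu_0$ be the measure with $\nu_0([0,\lambda])=c_d\lambda^{d/2}$. Define

$$
T(z)=\int_{[0,\infty)}\frac{e^{-2\tau\lambda}}{\lambda-z}\,d\nu(\lambda)=\int p\,(\mathcal L-z)^{-1}p,
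$$

and define $T_0$ from $\nu_0$ in the same way.

**Lemma 4.** *Let $|z|=\omega^2$ and $\beta=\operatorname{Im}\sqrt z>0$. Then*

$$
|T(z)-T_0(z)|\le C\omega^{d-2}\sum_{j=0}^J\mathcal E(s_j)\Big(1+\frac1{\beta s_j}\Big)e^{-\beta s_j}.
$$

*Proof.* Let $u_0(|y|)$ be the decaying solution of $(-\Delta-z)u_0=g$ on $\mathbb R^d$. Then $T_0(z)=\int_{\mathbb R^d}gu_0$.

For $\omega=1$, the Euclidean resolvent kernel is uniformly integrable near the origin and is bounded by $C|y|^{-(d-1)/2}e^{-\beta|y|}$ for $|y|\ge1$. Convolving it with the Gaussian and its derivatives, and rescaling, gives

$$
|u_0|+\frac{|u_0'|}\omega+\frac{|u_0''|+|u_0'|/s}{\omega^2}\le CU(s),\qquad U(s)=\frac{\omega^{d-2}e^{-\beta s}}{(1+\omega s)^{(d-1)/2}}.
$$

On $\Omega_j$ we have

$$
U(b)^2\le C\omega^{d-3}s_j^{1-d}e^{-\beta s_j}. \tag{18}
$$

Let $w=u_0(b)$. By (5),

$$
(\mathcal L-z)w=g(b)+\rho,\qquad|\rho|\le C(\omega^2q+\omega b)U(b)\quad\text{on }\{b\le1\}.
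$$

The function $w$ is Lipschitz and has bounded Laplacian off $x$, so it belongs to the domain of $\mathcal L$.

We first compare the sources:

$$
\|p-g(b)\|_{L^1}+\|(1-\mathbf A)g(b)\|_{L^1}\le C\mathcal E(s_0). \tag{19}
$$

The first term is bounded by (4) and (9). For the second, sum (16) over the shells, using (2) and $g(b)\le C\omega^de^{-4^j/16}$ on $\Omega_j$. Outside the shells, $g(b)\le C\omega^{-2}e^{-b/r_0}$, and (7) applies.

Take the trial function $u=\mathbf Aw$. Its residual is

$$
R=(\mathcal L-z)u-p=\mathbf A\rho-w\Delta\mathbf A-2u_0'(b)\nabla b\cdot\nabla\mathbf A+\big(\mathbf Ag(b)-p\big).
$$

The last term is bounded pointwise by $C\omega^d$, by (G2). Thus (17), (18) and (19) give

$$
\|R\|^2\le C\omega^{d-1}\sum_j\frac{\mathcal E(s_j)}{s_j}e^{-\beta s_j}. \tag{20}
$$

Symmetry of $\mathcal L$ gives the following identity, in which there is no complex conjugation:

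$$
T(z)=2\int pu-\int u(\mathcal L-z)u+\int R\,(\mathcal L-z)^{-1}R.
$$

Since $\operatorname{dist}(z,[0,\infty))\ge\omega\beta$, the last integral is at most $\|R\|^2/(\omega\beta)$ in absolute value. By (20), it obeys the claimed bound. After an integration by parts, the other two terms equal

$$
\int\big(2\mathbf Ap-\mathbf A^2g(b)\big)w-\int\big(\mathbf A^2w\rho+w^2|\nabla\mathbf A|^2\big).
$$

By (16) and (18), the second integral is $O\big(\omega^{d-2}\sum_j\mathcal E(s_j)e^{-\beta s_j}\big)$. Using (19), (9) and (3) in turn, replace the first integral by $\int(gu_0)(b)$, then by $\int(gu_0)(r)$, and then by $T_0(z)$. Each replacement costs at most $C\omega^{d-2}\mathcal E(s_0)$. Since $\beta s_0\le1$, this completes the proof. ∎

### B.4. From resolvents to counting

Let $z_0=\omega^2e^{i/\omega}=a+ia'$, so that $a'\asymp\omega$ and $0<\omega^2-a\le1$. Let $\Gamma$ be the counterclockwise arc of $|z|=\omega^2$ from $z_0$ to $\bar z_0$. For $\lambda\ge0$, put $y=a-\lambda$ and

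$$
\Theta(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{e^{2\tau(z-\lambda)}}{z-\lambda}\,dz.
$$

Closing $\Gamma$ by its vertical chord gives, for $y\ne0$,

$$
\mathbf 1_{\lambda<a}-\Theta(\lambda)=\frac{e^{2\tau y}}{2\pi}\int_{-a'}^{a'}\frac{y\cos2\tau u+u\sin2\tau u}{y^2+u^2}\,du=\frac{e^{2\tau y}}\pi\Big(\arctan\frac{a'}y+O(\omega^{-1})\Big).
$$

Both $\arctan(a'/y)-a'y/(y^2+a'^2)$ and $\mathbf 1_{a\le\lambda\le\omega^2}$ are $O\big(a'^2/(y^2+a'^2)\big)$. Hence

$$
\Big|\mathbf 1_{\lambda\le\omega^2}-\Theta(\lambda)+\frac{a'}\pi\operatorname{Re}\frac{e^{2\tau y}}{\lambda-z_0}\Big|\le Ce^{-2\tau\lambda}\Big(\frac1\omega+\omega\operatorname{Im}\frac1{\lambda-z_0}\Big).
$$

By continuity this holds at $y=0$ as well.

Integrate this inequality against $\nu$ and against $\nu_0$, and subtract. The integrals of $e^{-2\tau\lambda}$ are at most $C\omega^d$, by (G2). Also $\operatorname{Im}T_0(z_0)\le C\omega^{d-2}$, because the density of $e^{-2\tau\lambda}\nu_0$ has this bound. We obtain

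$$
|N_x(\omega)-c_d\omega^d|\le C\int_\Gamma|T-T_0|\,|dz|+C\omega|T(z_0)-T_0(z_0)|+C\omega^{d-1}.
$$

For $z=\omega^2e^{\pm i\theta}$ with $1/\omega\le\theta\le\pi$, we have $\beta\asymp\omega\theta$. By Lemma 4, the right side is at most

$$
C\omega^{d-1}\Big(1+\sum_{j=0}^J\frac{\mathcal E(s_j)}{s_j}\log\frac e{s_j}\Big).
$$

Since $\mathcal E$ is nondecreasing and $\mathcal E(s)\ge s^2$, Proposition 1 follows. ∎

## Appendix C. Proof of Proposition 2

We replace the volume deficit by a deficit of Fisher information, whose average satisfies a recursion between scales. Throughout, $t\le r_0^2$.

### C.1. Fisher information and volume

Put $\bar t=\int_0^t2e^{-2Ks}ds$. Define

$$
\xi_{t,x}(y)=\bar t\,\nabla_x\log p_t(x,y)\in T_x\mathcal M,\qquad\mathcal I_t(x)=\frac1{\bar t}P_t(\xi_{t,x}\otimes\xi_{t,x})(x),\qquad D_t=d-\operatorname{tr}\mathcal I_t.
$$

For smooth $f$, let $\operatorname{Var}f=P_t(f^2)(x)-(P_tf(x))^2$ and $\Psi_f(s)=e^{2Ks}P_s|\nabla P_{t-s}f|^2(x)$. Differentiation in $s$ and Bochner's formula give

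$$
\operatorname{Var}f=\int_0^t2e^{-2Ks}\Psi_f(s)\,ds,\qquad\Psi_f'(s)\ge2P_s|\nabla^2P_{t-s}f|^2(x). \tag{21}
$$

Thus $\operatorname{Var}f/\bar t$ is a weighted average of the nondecreasing function $\Psi_f$.

We have $P_t\xi_{t,x}(x)=0$ and $\bar t\,\nabla P_tf(x)=P_t(f\xi_{t,x})(x)$. Completing the square gives, for $a\in T_x\mathcal M$,

$$
\langle\mathcal I_ta,a\rangle=\max_f\big\{2a\cdot\nabla P_tf(x)-\operatorname{Var}f/\bar t\,\big\}.
$$

This formula has three consequences. First, $\operatorname{Var}f/\bar t\ge\Psi_f(0)$ implies $0\le\mathcal I_t\le I$, so $0\le D_t\le d$. Second, using $P_{t-t'}f$ as a competitor at a time $t'<t$ shows that $D_t$ is nondecreasing in $t$. Third, taking $a=\nabla P_tf(x)$ and using $\operatorname{Var}f/\bar t\le\Psi_f(t)$ gives, at every point,

$$
\langle(I-\mathcal I_t)\nabla P_tf,\nabla P_tf\rangle\le e^{2Kt}P_t|\nabla f|^2-|\nabla P_tf|^2. \tag{22}
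$$

**Lemma 5.** *For every $x\in\mathcal M$,*

$$
c\,\mathcal V(x,\sqrt t)-Ct\le\int_0^tP_{t-s}D_s(x)\,\frac{ds}{\bar s}\le C\mathcal E(x,\sqrt t)^{1/2}.
$$

*Proof.* Write $p=p_t(x,\cdot)$ and $g=g_t(r)$. Consider the entropy

$$
\mathcal N_t(x)=\int p\log p+\frac d2\log(4\pi et).
$$

Let $\hat p=(4\pi t)^{d/2}p$ and $\hat g=(4\pi t)^{d/2}g$. The function $u\log u$ is $3/4$-Hölder on bounded intervals, so (G2) gives

$$
|\hat p\log\hat p-\hat g\log\hat g|\le C|\hat p-\hat g|^{1/2}e^{-r^2/20t}.
$$

Apply Cauchy–Schwarz and (4) to this difference, and apply (3) to $\hat g\log\hat g$. The result is $|\mathcal N_t(x)|\le C\mathcal E(\sqrt t)^{1/2}$. In particular, $\mathcal N_t\to0$ uniformly on $\mathcal M$ as $t\to0$.

By (G1), $\Delta r^2\le2d+Cr^2$, so $P_t(r^2)(x)\le2dt+Ct^2$. Since $p\log(p/g)\ge p-g$,

$$
\mathcal N_t(x)=\int p\log\frac pg+\frac d2-\frac{P_t(r^2)(x)}{4t}\ge1-\int g-Ct.
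$$

Moreover, by monotonicity of $\mathcal V$,

$$
1-\int g\ge\int_0^\infty|g_t'(s)|\,V_*(s)\,\mathcal V(x,s)\,ds-Ct\ge c\,\mathcal V(x,\sqrt t)-Ct.
$$

Finally, the heat equation in the variable $x$ gives

$$
(\partial_t-\Delta_x)\mathcal N_t=\frac d{2t}-\int\frac{|\nabla_xp|^2}p=\frac{D_t}{\bar t}+O(1).
$$

By Duhamel's formula, the integral in the statement equals $\mathcal N_t(x)+O(t)$. ∎

### C.2. A recursion between scales

Let $\alpha(t)=|\mathcal M|^{-1}\int D_t$.

**Lemma 6.** *For $0<\theta\le1/4$, we have $\alpha(\theta t)\le C_2\theta\,\alpha(t)+C_\theta t$, where $C_2$ does not depend on $\theta$.*

*Proof.* Fix $x$, and put $\tau=\theta t$ and $D=D_t(x)$.

**Step 1: coordinates.** For a unit vector $a\in T_x\mathcal M$, let $f_a=a\cdot\xi_{t,x}$, $f_a^s=P_{t-s}f_a$ and $\Psi_a=\Psi_{f_a}$. Then $\nabla f_a^0(x)=\mathcal I_ta$ and $\operatorname{Var}f_a/\bar t=\langle\mathcal I_ta,a\rangle$. The weighted average of $\Psi_a-\Psi_a(0)$ is therefore $\langle(\mathcal I_t-\mathcal I_t^2)a,a\rangle\le D$. By monotonicity,

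$$
\Psi_a(3t/4)-\Psi_a(0)\le CD. \tag{23}
$$

For $s\le3t/4$, this gives $P_s|\nabla f_a^s|^2(x)\le1+CD$. On the other hand, (G3) gives $P_s|\nabla f_a^s|(x)\ge1-D-Kt$. Hence

$$
P_s\big(|\nabla f_a^s|-1\big)^2(x)\le C(D+t). \tag{24}
$$

Fix an orthonormal basis $a_1,\dots,a_d$ of $T_x\mathcal M$. Define

$$
Z_s=\min\Big\{1,\sum_a\big||\nabla f_a^s|-1\big|\Big\},\qquad Y_s=\sum_{i=1}^d\Big(e^{2K\tau}P_\tau|\nabla f_{a_i}^{s+\tau}|^2-|\nabla f_{a_i}^s|^2\Big)\ge0,
$$

where $a$ ranges over the vectors $a_i$ and $(a_i+a_j)/\sqrt2$, $i<j$.

Wherever $Z_s$ is below a small dimensional constant, polarization shows that the Gram matrix of the $d$ gradients $\nabla f_{a_i}^s$ is at least $I/2$. The tensor $\sum_i\nabla f_{a_i}^s\otimes\nabla f_{a_i}^s$ has the same eigenvalues. Applying (22) at time $\tau$, we conclude that

$$
D_\tau\le2Y_s+CD_\tau Z_s^2\quad\text{on }\mathcal M. \tag{25}
$$

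**Step 2: choice of a time.** We have $P_sY_s(x)=e^{-2Ks}\sum_i[\Psi_{a_i}(s+\tau)-\Psi_{a_i}(s)]$ and $|\nabla Z_s|\le\sum_a|\nabla^2f_a^s|$. By (21) and (23),

$$
\int_{t/4}^{t/2}P_s\big(Y_s+\tau|\nabla Z_s|^2\big)(x)\,ds\le C\tau D.
$$

Choose $s\in[t/4,t/2]$ at which the integrand is at most $C\theta D$. Let $\varphi=Z_s\min\{1,(2-r/\sqrt t)_+\}$. The lower bound in (G2), together with (24), gives

$$
\int\varphi^2\le Ct^{d/2}(D+t),\qquad\int_{B(x,\sqrt t)}Y_s+\tau\int|\nabla\varphi|^2\le C\theta t^{d/2}(D+t). \tag{26}
$$

**Step 3: the region where the coordinates degenerate.** For $u>0$, we have $(P_u\varphi)^2\le P_u(\varphi^2)$ and $\|\varphi-P_u\varphi\|^2\le u\|\nabla\varphi\|^2$. Thus

$$
\int D_\tau\varphi^2\le2\int(P_uD_\tau)\varphi^2+2du\int|\nabla\varphi|^2.
$$

Average this over $u\in[2\tau,3\tau]$. Lemma 5 at time $4\tau\le t$, and the monotonicity of $D_t$ in $t$, give

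$$
\frac1\tau\int_{2\tau}^{3\tau}P_uD_\tau(y)\,du\le C\mathcal E(y,\sqrt t)^{1/2}.
$$

This average is at most $C\theta$ outside $\mathcal B=\{y:\mathcal E(y,\sqrt t)>\theta^2\}$, and at most $d$ everywhere. Combining these facts with (25) and (26),

$$
\int_{B(x,\sqrt t)}D_\tau\le C\theta t^{d/2}\big(D_t(x)+t\big)+C\,|\mathcal B\cap B(x,2\sqrt t)|.
$$

Integrate over $x$. By Fubini's theorem and (G1),

$$
\alpha(\tau)\le C_2\theta\,\alpha(t)+Ct+C|\mathcal B|/|\mathcal M|.
$$

For every $u\ge1$, we have $\mathcal E(y,\sqrt t)\le t+\mathcal V(y,u\sqrt t)+u^{-3}$. Choose $u^{-3}=\theta^2/3$. If $t\le\theta^2/3$, then (G4) gives $|\mathcal B|\le C_\theta t|\mathcal M|$. For larger $t$ this bound is trivial. ∎

To finish, fix $\theta\le1/4$ with $C_2\theta^{1/4}\le1/2$, and put $t_j=\theta^jr_0^2$. By Lemma 6, the numbers $\alpha_j=t_j^{-3/4}\alpha(t_j)$ satisfy $\alpha_{j+1}\le\alpha_j/2+C$. Since $\alpha\le d$ and $\alpha$ is nondecreasing, it follows that $\alpha(t)\le Ct^{3/4}$.

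Integrating the first inequality of Lemma 5 over $x$ now gives

$$
\int\mathcal V(x,\sqrt t)\,dx\le C|\mathcal M|\Big(t+\int_0^t\alpha(s)\,\frac{ds}s\Big)\le C|\mathcal M|\,t^{3/4}.
$$

Thus $\int\mathcal V(x,s)\,dx\le C|\mathcal M|s^{3/2}$ for $s\le r_0$, and trivially for larger $s$. Inserting this into Definition 1 proves Proposition 2. ∎

## References

[1] Z. Wang, L. Ruiz and A. Ribeiro, "Stability of neural networks on manifolds to relative perturbations," arXiv:2110.04702, 2021.

[2] Z. Wang, L. Ruiz and A. Ribeiro, "Stability to deformations of manifold filters and manifold neural networks," arXiv:2106.03725, 2021.

[3] V. G. Avakumović, "Über die Eigenfunktionen auf geschlossenen Riemannschen Mannigfaltigkeiten," *Math. Z.*, vol. 65, 1956.

[4] L. Hörmander, "The spectral function of an elliptic operator," *Acta Math.*, vol. 121, 1968.

[5] M. Bronstein and V. Ivrii, "Sharp spectral asymptotics for operators with irregular coefficients I. Pushing the limits," *Comm. Partial Differential Equations*, vol. 28, 2003.

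[6] A. Hassannezhad, G. Kokarev and I. Polterovich, "Eigenvalue inequalities on Riemannian manifolds with a lower Ricci curvature bound," arXiv:1510.07281, 2015.

[7] S. Liu, "An optimal dimension-free upper bound for eigenvalue ratios," arXiv:1405.2213, 2014.

[8] L. Ambrosio, S. Honda and D. Tewodrose, "Short-time behavior of the heat kernel and Weyl's law on RCD\*(K,N) spaces," *Ann. Global Anal. Geom.*, vol. 53, 2018.

[9] H.-C. Zhang and X.-P. Zhu, "Weyl's law on RCD\*(K,N) metric measure spaces," *Comm. Anal. Geom.*, vol. 27, 2019.

[10] N. Charalambous and Z. Lu, "On the spectrum of the Laplacian," arXiv:1211.3225, 2012.

[11] T. H. Colding, "New monotonicity formulas for Ricci curvature and applications I," *Acta Math.*, vol. 209, 2012.

[12] L. C. Evans, "Adjoint and compensated compactness methods for Hamilton–Jacobi PDE," *Arch. Ration. Mech. Anal.*, vol. 197, 2010.

[13] W. Kohn, "Variational methods in nuclear collision problems," *Phys. Rev.*, vol. 74, 1948.

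[14] Å. Pleijel, "On a theorem by P. Malliavin," *Israel J. Math.*, vol. 1, 1963.

[15] R. H. Bamler, "Entropy and heat kernel bounds on a Ricci flow background," arXiv:2008.07093, 2020.

[16] J. Cheeger, W. Jiang and A. Naber, "Rectifiability of singular sets of noncollapsed limit spaces with Ricci curvature bounded below," *Ann. of Math.*, vol. 193, 2021.

[17] J. Cheeger and T. H. Colding, "On the structure of spaces with Ricci curvature bounded below," I, *J. Differential Geom.*, vol. 46, 1997; III, vol. 54, 2000.

[18] E. Bruè, A. Mondino and D. Semola, "The metric measure boundary of spaces with lower Ricci curvature bounds," *Geom. Funct. Anal.*, vol. 33, 2023.

[19] J. Cheeger and S.-T. Yau, "A lower bound for the heat kernel," *Comm. Pure Appl. Math.*, vol. 34, 1981.

[20] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

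[21] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
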